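# Noisy Dual Principal Component Pursuit with Linearly Many Samples: The Exact Angle at High Relative Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) estimates a normal to a $d$-dimensional subspace of $\mathbb R^D$ from $N$ noisy inliers and $M$ outliers. Under a random spherical model with noise level $\sigma$, Ding et al. (2019) bounded the error of its global solutions by order $\sqrt\sigma$ for small $\sigma$, provided $M\le CN^2$ with a dimension-dependent $C$. We determine the error exactly when $D\to\infty$, $d/D\to1$, $N/D\to\alpha>0$ and $M/D\to\beta>0$, with $\alpha+\beta>1$. For each fixed $\sigma>0$, the sine of the error angle converges to the unique minimizer of a convex function of one variable, given by a Parisi-type formula. An explicit number $\rho(\alpha,\beta)$ governs this limit as $\sigma\to0$. The limit is asymptotic to $\sigma\rho/\sqrt{1-\rho^2}$ if $\rho<1$, has order $\sigma^{2/3}$ if $\rho=1$, and stays away from zero if $\rho>1$.

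## 1. Introduction

**Motivation.** Consider learning a subspace $\mathcal S\subset\mathbb R^D$ of dimension $d$ from a data matrix $\widetilde{\mathcal X}$ that contains $N$ inliers and $M$ outliers. Convex methods such as Outlier Pursuit [1] and REAPER [2] have guarantees for $M=O(N)$; see the survey [3]. DPCP [4] is designed for high relative dimension $d/D$. It seeks a normal to $\mathcal S$ by solving

$$\min_{b}\ f(b):=\|\widetilde{\mathcal X}^\top b\|_1\quad\text{s.t.}\quad\|b\|_2=1.\tag{1}$$

Without noise, Zhu et al. [5] showed that (1) succeeds for $M\lesssim N^2/(dD\log^2D)$. Ding et al. [6] extended that analysis to noisy inliers. They showed that, with high probability, the angle $\theta^\star$ between a global solution and $\mathcal S^\perp$ satisfies

$$\sin\theta^\star\lesssim\sqrt\sigma/(1-\sqrt\sigma)\qquad\text{if } M\le CN^2.\tag{2}$$

Other work estimates all normals jointly [7], or studies the landscape and algorithms of least absolute deviations [8, 9]. These analyses give sufficient conditions and error bounds, but not the error itself.

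**Focus of this paper.** We take $d/D\to1$ and let $N$ and $M$ grow proportionally to $D$, with $\lim(N+M)/D>1$. In this regime we make three contributions.

- We replace (2) by the exact limit of $\sin\theta^\star$ at every fixed $\sigma>0$ (Theorem 2).
- We show that the limiting optimal value at a prescribed angle is convex in the sine of that angle and has a unique minimizer (Theorem 1).
- We find the exact outlier threshold for stability as $\sigma\to0$, and the exact noise amplification below it (Theorem 3).

**Related techniques.** At a prescribed angle, (1) is a non-convex spherical perceptron. The form of its limiting value comes from statistical physics [10, 11, 12]. Related formulas and algorithmic thresholds for projection pursuit and empirical risk minimization are studied in [13, 14, 15].

Appendix D proves the version we need, with random offsets and an unbounded loss. It uses Mourrat's contact-point method [16], the Aizenman–Sims–Starr scheme [17], and Panchenko's ultrametricity theorem [18]. Related arguments solve other non-convex spin glasses in [19]. We claim no priority for these tools or for the perceptron formula as such. Theorem 3 is an analogue of the noise-sensitivity transition in compressed sensing [20].

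## 2. Noisy Dual Principal Component Pursuit

Let $\Pi$ be the orthogonal projection onto $\mathcal S$, where $d<D$. We use the random spherical model of [6], in which all columns of $\widetilde{\mathcal X}$ are independent.

- Each outlier is uniform on $\mathbb S^{D-1}$.
- Each inlier is $(x+\varepsilon)/\|x+\varepsilon\|$, with independent $x\sim\mathcal N(0,\Pi/d)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I/D)$.

The angle $\theta$ between a unit vector $b$ and $\mathcal S^\perp$ satisfies $\sin\theta=\|\Pi b\|$. Throughout, $\sigma>0$ is fixed and

$$D\to\infty,\quad \frac dD\to1,\quad\frac ND\to\alpha\in(0,\infty),\quad\frac MD\to\beta\in(0,\infty),\quad\alpha+\beta>1.\tag{3}$$

We write $\kappa=\sigma/\sqrt{1+\sigma^2}$, let $g$ be a standard normal variable, and put $e_0=\mathbb E|g|=\sqrt{2/\pi}$. The Huber function is

$$H_\tau(x)=\max_{|w|\le1}\Big(wx-\frac{\tau w^2}2\Big)=|x|-\frac\tau2+\frac{(\tau-|x|)_+^2}{2\tau}.$$

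## 3. Deterministic Global Optimality Analysis

We first analyze the deterministic problem that will turn out to be the limit of (1).

A *scheme* $\Gamma$ consists of an integer $K\ge0$ and numbers
$$\tau>0,\qquad0<\gamma_1<\dots<\gamma_K,\qquad0\le q_0\le\dots\le q_K=1.$$
Starting from $Y_K=H_\tau$ and $L_K=\tau$, define
$$Y_{k-1}(x)=-\frac1{\gamma_k}\log\mathbb E\,e^{-\gamma_kY_k(x+\sqrt{q_k-q_{k-1}}\,g)},\qquad L_{k-1}=L_k+\gamma_k(q_k-q_{k-1}),$$
and then
$$Y_\Gamma(x)=\mathbb E\,Y_0(x+\sqrt{q_0}\,g),\qquad\mathcal C_\Gamma=\frac{q_0}{2L_0}+\sum_{k=1}^K\frac1{2\gamma_k}\log\frac{L_{k-1}}{L_k}.$$

Let $\psi_\Gamma(v)=\mathbb E\,Y_\Gamma(\sqrt v\,g)$. For $0<h\le1$ set
$$G_\Gamma(h)=h\Big[\alpha\,\psi_\Gamma\big(\kappa^2(h^{-2}-1)\big)+\beta\,\psi_\Gamma(h^{-2}-1)-\mathcal C_\Gamma\Big],\qquad G(h)=\sup_\Gamma G_\Gamma(h),\tag{4}$$
and let $G_\Gamma(0)=G(0)=(\alpha\kappa+\beta)e_0$. The variable $h$ stands for $\sin\theta$.

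The shape of $G$ is controlled by one monotonicity property.

**Lemma 1.** *For every scheme, $J_\Gamma(v)=\sqrt{1+v}\,\psi_\Gamma'(v)$ is nonnegative and nondecreasing on $(0,\infty)$.*

**Theorem 1.** *Let $\alpha,\beta,\sigma>0$ and $\alpha+\beta>1$. Then $G$ is continuous and convex on $[0,1]$, and it has a unique minimizer $h_\sigma=h_\sigma(\alpha,\beta)$.*

Both statements are proved in Appendix A.

## 4. Probabilistic Analysis

**Theorem 2.** *Assume the model of Section 2 and (3). For every $\epsilon>0$ there is $c>0$ such that, for all large $D$, the following holds with probability at least $1-e^{-cD}$. We have*
$$\sup_{0\le h\le1}\Big|\min_{\|b\|=1,\ \|\Pi b\|=h}\frac{f(b)}{\sqrt D}-G(h)\Big|\le\epsilon,$$
*and every global solution of (1) satisfies $|\sin\theta^\star-h_\sigma|\le\epsilon$.*

The dependence of $h_\sigma$ on small noise is explicit. For $\alpha>1$, define $z_\alpha$ and $\rho>0$ by
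$$\mathbb P(|g|\le z_\alpha)=\frac1\alpha,\qquad\rho^2=\alpha\,\mathbb E\min(g^2,z_\alpha^2)+\beta z_\alpha^2.\tag{5}$$
For $\alpha\le1$ put $\rho=\infty$.

**Theorem 3.** *Fix $\alpha,\beta>0$ with $\alpha+\beta>1$.*

1. *If $\rho<1$, then*
$$h_\sigma\le\frac{2e_0\alpha z_\alpha}{1-\rho^2}\,\sigma\quad\text{for all }\sigma>0,\qquad\lim_{\sigma\to0}\frac{h_\sigma}\sigma=\frac\rho{\sqrt{1-\rho^2}}.$$
2. *If $\rho=1$, then $h_\sigma\asymp\sigma^{2/3}$ as $\sigma\to0$.*
3. *If $\rho>1$, then $\liminf_{\sigma\to0}h_\sigma>0$.*

**Comparison with the state of the art.** At a fixed outlier fraction and $d\sim D$, the condition of [5], whose analysis underlies (2), asks for $N\gtrsim D^2\log^2D$. Theorems 2 and 3 show that a constant multiple of $D$ suffices, and they identify the best constant. For example, $\alpha=\beta=3$ gives $\rho^2\approx0.988$. Thus three inliers per dimension give stability at 50% outliers.

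In regime (3), the limiting error vanishes with the noise exactly when $\rho\le1$, and it is then $o(\sqrt\sigma)$. The bound (2) still applies in fixed dimension and at lower relative dimension, which we do not treat.

Theorem 2 rests on the following formula.

**Proposition 1.** *Let $\omega>0$. Let $\xi_i$ be copies of a square-integrable variable $\xi$, let $\mathbf g_i\sim\mathcal N(0,I_n)$, and let $\mathrm{Poi}(\omega n)$ be a Poisson variable of mean $\omega n$, all independent. Then*
$$\lim_{n\to\infty}\frac1n\,\mathbb E\min_{x\in\mathbb S^{n-1}}\sum_{i\le\mathrm{Poi}(\omega n)}|\xi_i+\mathbf g_i^\top x|=\sup_\Gamma\big\{\omega\,\mathbb E\,Y_\Gamma(\xi)-\mathcal C_\Gamma\big\}.$$

Appendices B, C and D prove Theorem 2, Theorem 3 and Proposition 1, respectively.

## 5. Conclusions

In regime (3), all global solutions of noisy DPCP have the same limiting angle, and (5) decides whether that angle vanishes with the noise. We leave open the case $\lim d/D<1$ at these sample sizes, and whether an efficient algorithm attains the global value.

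## Appendix A. Proofs for Section 3

### Proof of Lemma 1

By the Cole–Hopf transform, $Y_\Gamma=Y(1,\cdot)$, where
$$Y_t=\tfrac12\big(Y_{xx}-\gamma(t)Y_x^2\big),\qquad Y(0,\cdot)=H_\tau,$$
and $\gamma\ge0$ is piecewise constant. Each $Y(t,\cdot)$ is even and 1-Lipschitz. It is also convex, because Gaussian convolution preserves log-concavity. Hence $\psi_\Gamma'(v)=\frac12\mathbb EY_\Gamma''(\sqrt v g)\ge0$.

First replace $H_\tau$ by an even mollification. All spatial derivatives of positive order are then bounded. The function $k=Y_{xx}\ge0$ satisfies $k_t=\frac12k_{xx}-\gamma(Y_xk)_x$. Therefore $w=tk_x+xk$ satisfies
$$w_t-\tfrac12w_{xx}+\gamma Y_xw_x+3\gamma kw=\gamma k\,(Y_x+2xk).$$

On $x\ge0$ the right side is nonnegative, $w(t,0)=0$, and $w(0,x)\ge0$. The coefficients are bounded and $w$ grows at most linearly. The maximum principle, applied on each interval where $\gamma$ is constant, gives $w\ge0$ for $x\ge0$.

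Since $w$ is odd, $\int xw(1,x)e^{-\mu x^2/2}dx\ge0$ for every $\mu>0$. Integration by parts turns this into
$$\int\big[(1+\mu)x^2-1\big]k(1,x)e^{-\mu x^2/2}dx\ge0.$$
So $\sqrt{1+\mu}\int k(1,x)e^{-\mu x^2/2}dx$ is nonincreasing in $\mu$. At $\mu=1/v$ this quantity equals $2\sqrt{2\pi}\,J_\Gamma(v)$.

As the mollification is removed, $Y(1,\cdot)$ converges uniformly, so $\psi_\Gamma'$ converges pointwise. The monotonicity passes to the limit. ∎

### Proof of Theorem 1

For $a\in(0,1]$, put $v=a^2(h^{-2}-1)$ and $\phi_a(h)=h\psi_\Gamma(v)$. Then $\phi_a'=\psi_\Gamma-2(v+a^2)\psi_\Gamma'$, and
$$\phi_a''(h)=\frac{4a^2\sqrt{v+a^2}}{h^3}\,\frac{d}{dv}\left[\sqrt{\frac{v+a^2}{v+1}}\;J_\Gamma(v)\right].\tag{6}$$
Both factors in the bracket are nonnegative and nondecreasing. Hence $G_\Gamma=\alpha\phi_\kappa+\beta\phi_1-h\,\mathcal C_\Gamma$ is convex.

Each $G_\Gamma$ is continuous on $[0,1]$, because $Y_\Gamma(x)-|x|$ is bounded. Jensen's inequality gives $Y_\Gamma(x)\le|x|+1$, and $\mathcal C_\Gamma\ge0$, so $G$ is finite. A finite, convex, lower semicontinuous function on $[0,1]$ is continuous.

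Schemes with $K=0$ give
$$G(h)\ge h\big[(\alpha+\beta)\mathbb EH_\tau(g)-1/(2\tau)\big].$$
Since $2\tau\,\mathbb EH_\tau(g)\to1$ as $\tau\to\infty$, we get $G(h)>0$ for $h>0$.

Suppose the minimizer is not unique. Then $G$ is constant on some $[h_1,h_2]\subset(0,1)$ with $h_1<h_2$. Let $h_0$ be the midpoint, and take schemes with $G_\Gamma(h_0)\to G(h_0)$. Along this sequence,
$$0\le G_\Gamma(h_1)+G_\Gamma(h_2)-2G_\Gamma(h_0)\le2G(h_0)-2G_\Gamma(h_0)\to0.$$

Because $0<\kappa<1$, (6) gives $G_\Gamma''\ge cJ_\Gamma(v_2)$ on $[h_1,h_2]$. Here $v_2=\kappa^2(h_2^{-2}-1)$, and $c>0$ does not depend on $\Gamma$. Thus $J_\Gamma(v_2)\to0$.

The nonnegative measures $Y_\Gamma''$ have mass at most 2, and their mass on each compact set now tends to zero. So $\psi_\Gamma'\to0$ locally uniformly on $(0,\infty)$. By (4), $G_\Gamma(h_2)/h_2-G_\Gamma(h_0)/h_0\to0$. This gives $G(h_2)\ge(h_2/h_0)G(h_0)>G(h_0)$, a contradiction. ∎

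## Appendix B. Proof of Theorem 2

Generate the $i$th data point from independent standard Gaussian vectors $\mathbf u_i\in\mathcal S^\perp$ and $\mathbf g_i\in\mathcal S$. Put $\kappa_i=\kappa$ for inliers and $\kappa_i=1$ for outliers. The point, multiplied by $\sqrt D$, has the form $c_i\kappa_i\mathbf u_i+c_i'\mathbf g_i$.

Since $d/D\to1$, chi-square tail bounds show that all $c_i,c_i'$ lie within any fixed distance of 1, except with exponentially small probability. With the same type of exception, the Gaussian data matrix has operator norm $O(\sqrt D)$. Consequently $f/\sqrt D$ is uniformly as close as we wish to the $O(1)$-Lipschitz function
$$\bar f(b)=\frac1D\sum_i\big|(\kappa_i\mathbf u_i+\mathbf g_i)^\top b\big|.$$

For a unit vector $\mathbf n\in\mathcal S^\perp$, let
$$Q(\mathbf n,h)=\min_{x\in\mathcal S,\ \|x\|=1}\bar f\big(\sqrt{1-h^2}\,\mathbf n+hx\big).$$
Its law does not depend on $\mathbf n$.

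For $h>0$, apply Proposition 1 with $n=d$ and $\omega=\alpha+\beta$. Take $\xi=\kappa\sqrt{h^{-2}-1}\,g$ with probability $\alpha/\omega$, and $\xi=\sqrt{h^{-2}-1}\,g$ otherwise. Adding one independent summand changes the expected unnormalized minimum by $O(1)$. The two Poisson counts differ from $N$ and $M$ by $o(D)$ in mean. Therefore $\mathbb EQ(\mathbf n,h)\to G(h)$. For $h=0$ this is immediate.

As a function of the Gaussian entries, $Q$ is $O(D^{-1/2})$-Lipschitz. A deviation of fixed size therefore has probability at most $2e^{-cD}$. A net of fixed mesh for the pair $(\mathbf n,\arcsin h)$ has $e^{o(D)}$ points, since $D-d=o(D)$. A union bound, the Lipschitz bound on $\bar f$, and continuity of $G$ prove the first assertion.

The second assertion follows from the first, applied with a smaller $\epsilon$, and Theorem 1. ∎

## Appendix C. Proof of Theorem 3

Constants in this appendix depend only on $\alpha$ and $\beta$.

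**Scalar identities.** Put $e(z)=\mathbb EH_z(g)$, $P(z)=\mathbb P(|g|\le z)$, and
$$\varrho(z)^2=\alpha\mathbb E\min(g^2,z^2)+\beta z^2,\qquad\ell(z)=\alpha e(z)-\frac{\beta z}2-\frac1{2z}.$$
The function $\varrho$ increases from $0$ to $\infty$. Gaussian integration by parts and differentiation give
$$2z\ell(z)=2\alpha P(z)-1-\varrho(z)^2,\qquad\ell'(z)=\frac{1-\varrho(z)^2}{2z^2}.\tag{7}$$

So $\Lambda=\max\ell$ is attained at the point $z_*$ where $\varrho(z_*)=1$, and $\Lambda=(\alpha P(z_*)-1)/z_*$. In particular, $\Lambda$ has the sign of $1-\rho$.

We also write $e(z)=e_0-z/2+\zeta(z)$. Here $0\le\zeta(z)\le z^2$, and $\zeta(z)\asymp z^2$ on bounded intervals.

Define the 1-homogeneous function
$$T(\kappa,r)=\sup_{z>0}\Big\{\nu\ell(z)+\frac{\kappa^2}{2z\nu}\Big\},\qquad\nu=\sqrt{\kappa^2+r^2}.$$
For $r>0$, (7) shows that the maximizer solves $\varrho(z)=r/\nu$. At fixed $\kappa$, it also gives $\partial T/\partial\nu=(\alpha P(z)-1)/z$. We obtain two facts.

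- We always have $T\ge\nu\Lambda$. For $r\ge\kappa$ we also have $T\le\nu\Lambda+C\kappa^2/r$.
- If $\rho<1$, then $T(1,\cdot)$ has the unique minimizer $t_*=\rho/\sqrt{1-\rho^2}$. The endpoint $0$ is excluded because $T(1,0)=\alpha e_0\ge\lim_{t\downarrow0}T(1,t)$.

**Lower bound.** Let $\nu_h=\sqrt{h^2+\kappa^2(1-h^2)}$. The scheme with $K=0$ and $\tau=z\nu_h/h$ gives, for every $z>0$,
$$G(h)-\beta e_0\ge\nu_h\ell(z)+\frac{\kappa^2(1-h^2)}{2z\nu_h}+\beta\zeta(z\nu_h).\tag{8}$$
This extends to $h=0$ by continuity.

**Upper bound.** We claim that, for every $r>0$,
$$\min G-\beta e_0\le T(\kappa,r)+C(\kappa^2+r^2).\tag{9}$$

We use the convex Gaussian min-max theorem [21]. Let $V,\mathbf g,\mathbf g'$ have independent standard normal entries, and let $\xi$ be fixed. If $s$ and $w$ range over compact convex sets, then for every $t$,
$$\mathbb P\Big(\min_s\max_w w^\top(Vs+\xi)>t\Big)\le2\,\mathbb P\Big(\min_s\max_w\big[\|s\|\,\mathbf g^\top w+\|w\|\,\mathbf g'^\top s+w^\top\xi\big]\ge t\Big).$$

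Fix a unit normal $\mathbf n$. Normalizing $\mathbf n+s$, for $s\in\mathcal S$, can only decrease $\bar f$. Hence $\min_{\|b\|=1}\bar f\le\min_{\|s\|\le r}\bar f(\mathbf n+s)$.

Apply the theorem conditionally on $\xi_i=\kappa_i\mathbf u_i^\top\mathbf n$, with $\|s\|\le r$ and $\|w\|_\infty\le1$. Choosing $s=-r\mathbf g'/\|\mathbf g'\|$ bounds the second min-max by
$$\sup_{\tau>0}\Big\{\sum_iH_\tau(\xi_i+rg_i)-\frac{r^2\|\mathbf g'\|^2}{2\tau}\Big\}.$$
The law of large numbers holds uniformly in $\tau$, by monotonicity of $H_\tau$, and the last term excludes small $\tau$. Writing $\tau=z\nu$ and using Theorem 2, we get
$$\min G\le\sup_{z>0}\Big\{\alpha\nu e(z)+\beta e(z\nu)-\frac{r^2}{2z\nu}\Big\}+\frac{\beta r^2}2.$$

Choose $Z>0$ with $\alpha e_0-\beta Z/2\le\Lambda$. For $z\le Z$, the expression in braces is at most $\beta e_0+T+C\nu^2$. For $z>Z$, it is at most
$$\alpha\nu e_0+\beta e(Z\nu)\le\beta e_0+\nu\Lambda+C\nu^2.$$
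Since $T\ge\nu\Lambda$, this proves (9).

**Case $\rho<1$.** By (7), $\ell(z_\alpha)=(1-\rho^2)/(2z_\alpha)$. From (8) and $G(h_\sigma)\le G(0)$ we get $h_\sigma\ell(z_\alpha)\le\alpha e_0\kappa$, which implies the stated bound.

For each fixed $t>0$, (8) and (9) give
$$T\big(\sqrt{1-h_\sigma^2},\,h_\sigma/\kappa\big)\le T(1,t)+O(\kappa).$$
The ratio $h_\sigma/\kappa$ is bounded and $T$ is lower semicontinuous. So every limit point of the ratio equals $t_*$. Finally, $\kappa/\sigma\to1$.

**Case $\rho=1$.** Here $\Lambda=0$. Use (9) with $r=\kappa^{2/3}$ and (8) with $z=z_*$. At $h=h_\sigma$ this gives
$$\kappa^2(1-h^2)/\nu_h+\nu_h^2\le C\kappa^{4/3}.$$
Thus $\nu_h\asymp\kappa^{2/3}$ as $\sigma\to0$, and hence $h_\sigma\asymp\sigma^{2/3}$.

**Case $\rho>1$.** Here $\Lambda<0$. Taking a small fixed $r$ in (9) gives $\limsup_{\sigma\to0}\min G<\beta e_0$. On the other hand, (8) gives $G(h)\ge\beta e_0-|\Lambda|(h+\kappa)$. So $h_\sigma$ stays away from zero. ∎

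## Appendix D. Proof of Proposition 1

Fix $\lambda\ge2$, put $U_i(t)=-\lambda|\xi_i+t|$, and call $U_i(\mathbf g_i^\top x)$ a *row*. Let $\mu_n$ be the uniform probability measure on $\mathbb S^{n-1}$, and set
$$F_n=\frac1n\,\mathbb E\log\int\exp\Big(\sum_{i\le\mathrm{Poi}(\omega n)}U_i(\mathbf g_i^\top x)\Big)d\mu_n(x).$$
We bound $F_n$ from both sides and then let $\lambda\to\infty$.

Brackets $\langle\cdot\rangle$ denote Gibbs averages. The overlap of Gibbs samples $x^l,x^{l'}$ is $R_{ll'}=(x^l)^\top x^{l'}$. Until D.5, constants may depend on $\lambda$ and on any fixed path.

### D.1 Paths and cascades

A *path* is the quantile function of a law on $[0,1]$. A step path $q$ equals $q_k$ on $(m_k,m_{k+1}]$, where $0=m_0<\dots<m_{K+1}=1$. With $q_{K+1}=1$ and $X_{K+1}=U$, put
$$X_{k-1}(x)=\frac1{m_k}\log\mathbb E\,e^{m_kX_k(x+\sqrt{q_k-q_{k-1}}\,g)},\qquad\Phi_U(q)=\mathbb EX_0(\sqrt{q_0}\,g).$$
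Let $\Phi=\mathbb E_{\xi_1}\Phi_{U_1}$. If $q_K<1$, put $L_K=1-q_K$ and $L_{k-1}=L_k+m_k(q_k-q_{k-1})$. The Crisanti–Sommers entropy [11] is
$$\mathcal C(q)=\frac12\Big[\frac{q_0}{L_0}+\sum_{k=1}^K\frac1{m_k}\log\frac{L_{k-1}}{L_k}+\log L_K\Big].$$

We use two standard results; see [18, Chapters 2–4].

**(P1)** Let $(v_a)_{a\in\mathbb N^K}$ be the Ruelle cascade with parameters $m_1,\dots,m_K$, and let $a\wedge a'$ be the length of the common prefix. Attach i.i.d. marks to the non-root vertices. Let $X_a$ be a fixed function of the marks on the branch to $a$, with finite exponential moments.

The mean of $\log\sum_av_ae^{X_a}$ is obtained by applying $m_k^{-1}\log\mathbb E\exp(m_k\,\cdot)$ to the marks at depths $k=K,\dots,1$. Its variance is bounded in terms of the $m_k$ alone. If $a,a'$ are sampled with weights proportional to $v_ae^{X_a}$, the averaged probability of $\{a\wedge a'\ge k\}$ is $1-m_k$.

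**(P2)** Consider an exchangeable positive semidefinite array with unit diagonal. Suppose it satisfies the Ghirlanda–Guerra identities
$$l\,\mathbb E[\chi R_{1,l+1}^j]=\mathbb E\chi\;\mathbb ER_{12}^j+\sum_{l'=2}^l\mathbb E[\chi R_{1l'}^j]\tag{10}$$
for all $j,l\ge1$ and all continuous functions $\chi$ of the first $l\times l$ block. Then $R_{12}\ge0$. The law of the array is determined by the law of $R_{12}$ and depends continuously on it. For a step path $q$, the cascade array with off-diagonal entries $q_{a^l\wedge a^{l'}}$ satisfies (10).

**Lemma 2.**

(a) *Let $U\le0$ be continuous with at most quadratic growth. Then $\Phi_U$ extends $L^1$-continuously to all paths. Suppose the overlap arrays of a sequence of random measures on unit spheres converge in law to an array satisfying (10), and let $p$ be the quantile function of its $R_{12}$. Then, for an independent standard Gaussian $\mathbf g$,*
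$$\mathbb E\log\langle e^{U(\mathbf g^\top x)}\rangle\to\Phi_U(p).$$

(b) *We have $|\Phi(p)-\Phi(q)|\le\frac{\lambda^2}2\|p-q\|_1$. If $\int_t^1p\ge\int_t^1q$ for all $t$, then $\Phi(p)\le\Phi(q)$.*

(c) *For $U(t)=-t^2/(2\eta)$ and a step path $q$,*
$$\Phi_U(q)=-\mathcal C\big(q/(1+\eta)\big)-\tfrac12\log(1+1/\eta).$$

*Proof.* (a) For bounded $U$, approximate the logarithm uniformly by polynomials. Each moment of $\langle e^U\rangle$ is the expectation of a continuous function of finitely many overlaps. By (P1), $\Phi_U(q)$ is the same functional of the cascade array. Now apply (P2).

For general $U$, let $U^B=\max(U,-B)$. Convexity gives
$$0\le\log\langle e^{U^B}\rangle-\log\langle e^U\rangle\le\frac{\langle(U^B-U)e^{U^B}\rangle}{\langle e^{U^B}\rangle}\le\langle U^B-U\rangle.$$
The last step holds because $e^{U^B}$ is minimal wherever $U^B\ne U$. The right side has mean $\mathbb E(U^B-U)(g)$, which tends to zero as $B\to\infty$ and does not depend on the measure.

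(b) By approximation, take $U$ smooth and $\lambda$-Lipschitz, and take step paths on a common partition. Tilt the $k$th Gaussian increment by $e^{m_k(X_k-X_{k-1})}$, and write $\widehat{\mathbb E}$ for the resulting expectation. Along this chain, $X_k'$ is a martingale bounded by $\lambda$.

The derivative of $\Phi_U$ in the variance of increment $k$ is $\frac12\widehat{\mathbb E}[X_k''+m_kX_k'^2]$. Differentiating the recursion twice gives
$$\widehat{\mathbb E}X_k''=\widehat{\mathbb E}\big[X_{k+1}''+m_{k+1}(X_{k+1}'^2-X_k'^2)\big].$$
Hence
$$\partial_{q_k}\Phi_U=-\tfrac12(m_{k+1}-m_k)\,\widehat{\mathbb E}X_k'^2.$$
The numbers $\widehat{\mathbb E}X_k'^2$ lie in $[0,\lambda^2]$ and are nondecreasing in $k$. Interpolate linearly between the paths and sum by parts.

(c) Integrate the quadratic recursion. ∎

Dominated convergence allows us to average (a) over $\xi_1$. Part (c) defines $\mathcal C(p/(1+\eta))$ continuously for every path $p$.

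### D.2 A perturbation

Let $W_j$, $j\ge1$, be independent centered Gaussian fields with covariances $(x^\top x')^j$. Add to the exponent the term
$$s\sum_j2^{-j}y_jW_j(x),\qquad s^2=n^{7/8},\quad y\in[0,3]^{\mathbb N}.$$
This changes the expected log-partition function $A=\mathbb E\log Z$ by $O(s^2)=o(n)$.

The systems below have at most $Cn$ rows, or a Poisson number of rows with mean at most $Cn$. They may also have a cascade field of variance at most $Cn$. In each case,
$$\mathbb E|\log Z-A|\le C\sqrt n.\tag{11}$$
Indeed, adding a row changes $\log Z$ by at most $\langle|U_i|\rangle$, which has bounded second moment. Efron–Stein then handles the rows, and the same bound handles their Poisson count. Gaussian concentration handles the fields, and (P1) handles the cascade.

Let $\Delta_j$ be the centered second difference of $A$ in $y_j$, with step $\delta=n^{-1/4}$.

**Lemma 3.** *Consider a sequence of such systems. Suppose that, for each $j$, eventually $y_j\in[1,2]$ and $\Delta_j\le\sqrt n$. Then every limit of the overlap arrays satisfies (10).*

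*Proof.* Put $W=s2^{-j}W_j$ and $\bar w=[A(y_j+\delta)-A(y_j-\delta)]/(2\delta)$. By Jensen's inequality,
$$\delta\langle|W-\bar w|\rangle\le\log2+\max_\pm\big\{\log Z(y_j\pm\delta)-\log Z(y_j)\mp\delta\bar w\big\}.$$
Each expression in braces has mean $\Delta_j/2$. So (11) gives $\mathbb E\langle|W-\bar w|\rangle\le Cn^{3/4}=o(s^2)$.

Gaussian integration by parts gives
$$\mathbb E\langle\chi W(x^1)\rangle=s^24^{-j}y_j\,\mathbb E\Big\langle\chi\Big(\sum_{l'=1}^lR_{1l'}^j-lR_{1,l+1}^j\Big)\Big\rangle.$$
Subtract $\mathbb E\langle\chi\rangle\,\mathbb E\langle W\rangle$ and divide by $s^2$. ∎

### D.3 Upper bound on $F_n$

Fix a step path $q$ with $q_K<1$. We show that
$$\limsup F_n\le\omega\Phi(q)+\mathcal C(q).\tag{12}$$

For $0\le r_0\le\dots\le r_K$, let $\mathbf z(a)$ be tree-indexed Gaussian vectors with $\mathbb E\,\mathbf z(a)\mathbf z(a')^\top=nr_{a\wedge a'}I$. Use the reference measure $v_a\,d\mu_n(x)$. Let the exponent consist of $\mathrm{Poi}(tn)$ rows, the perturbation, and $\mathbf z(a)^\top x-nr_K/2$. Call the expected log-partition function $A(t,r,y)$, and write
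$$(q,r)=\sum_k(m_{k+1}-m_k)q_kr_k.$$

**Step 1: no rows.** We claim that
$$\frac{A(0,r,y)}n+\frac{(q,r)}2\le\mathcal C(q)+O\Big(n^{-1/8}+\frac{\log(1+r_K)}n\Big).\tag{13}$$

The spherical average of $e^{\mathbf z^\top x}$ increases with the radius. Comparing with $\mathcal N(0,I/(bn))$ therefore gives, for $b\ge1$ and $n\ge2$,
$$\log\int e^{\mathbf z^\top x}d\mu_n\le\frac{\|\mathbf z\|^2}{2bn}-\log\mathbb P(\chi_n^2\ge bn)\le\frac{\|\mathbf z\|^2}{2bn}+\frac n2(b-1-\log b)+C\log(bn).$$

Take $b_0=1/L_0\ge1$, $b_k=b_{k-1}+m_k(r_k-r_{k-1})$, and $b=b_K$. Apply the recursion of (P1) to this quadratic bound. Up to the stated error, twice the left side of (13) is at most
$$b_K-1-\log b_K+\sum_{k=1}^K\frac1{m_k}\log\frac{b_k}{b_{k-1}}+\frac{r_0}{b_0}-r_K+(q,r).\tag{14}$$

Since $L_k+m_kq_k=1-\int_{m_k}^1q$, we have
$$r_K-(q,r)=r_0L_0+\sum_{k=1}^K(b_k-b_{k-1})\Big(\frac{L_k}{m_k}+q_k\Big).$$
Also $L_k/m_k+q_k=L_{k-1}/m_k+q_{k-1}$. With $\varphi_k=\log b_k-b_kL_k+1$, expression (14) therefore equals
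$$\frac{q_0}{L_0}-\frac{\varphi_0}{m_1}+\sum_{k=1}^K\Big(\frac1{m_k}-\frac1{m_{k+1}}\Big)\varphi_k.$$
We have $\varphi_k\le-\log L_k$, with equality for $k=0$. So this is at most $2\mathcal C(q)$, which proves (13).

**Step 2: a contact point.** Fix $\epsilon>0$. Over $t\in[0,\omega]$ and all admissible $r,y$, maximize
$$\Psi=\frac{A(t,r,y)}n+\frac{(q,r)}2-t\big(\Phi(q)+\epsilon\big)-\sum_j2^{-j}\big(y_j-\tfrac32\big)^2.$$

Rows are nonpositive, so $A(t,r,y)\le A(0,r,y)$. Applying (13) to a constant path with value in $(q_K,1)$ gives $\Psi\le C-cr_K$. Thus a maximizer exists, and its $r$ is bounded uniformly in $n$.

The perturbation contributes $o(1)$ to $A/n$, so $y_j\to3/2$ at the maximizer. Maximality gives $\Delta_j\le n\delta^2=\sqrt n$. By Lemma 3, along subsequences the overlap array converges to one satisfying (10), with some path $p$.

We may increase $r_k,\dots,r_K$ by a common amount. Maximality and Gaussian integration by parts then give
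$$\mathbb E\big\langle R_{12}\mathbf 1\{a^1\wedge a^2\ge k\}\big\rangle\ge\int_{m_k}^1q.$$
By (P1), the event has probability $1-m_k$. The integral of a variable over such an event is at most the integral of its quantile function over $(m_k,1)$. Hence $\int_{m_k}^1p\ge\int_{m_k}^1q$.

The function $t'\mapsto\int_{t'}^1p$ is concave, while $t'\mapsto\int_{t'}^1q$ is linear between the $m_k$. So the inequality holds at every point, and Lemma 2(b) gives $\Phi(p)\le\Phi(q)$.

Suppose the maximizer has $t>0$ along a subsequence. Then $\partial_t\Psi\ge0$, which says that a fresh row satisfies $\mathbb E\log\langle e^{U}\rangle\ge\Phi(q)+\epsilon$. Lemma 2(a) yields $\Phi(p)\ge\Phi(q)+\epsilon$, a contradiction.

Thus $t=0$ for large $n$, and (13) gives $\max\Psi\le\mathcal C(q)+o(1)$. Evaluate $\Psi$ at $t=\omega$, $r=0$, $y_j=3/2$, and let $\epsilon\to0$. This proves (12).

### D.4 Lower bound on $F_n$

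For $\eta>0$ we show that
$$\liminf F_n\ge B_\eta:=\inf\Big\{\omega\Phi(q)+\mathcal C(q):q\text{ a step path},\ q_K\le\frac1{1+\eta}\Big\}-3\omega\lambda^2\eta.\tag{15}$$

Let $A_{n',N'}(y)$ be the expected log-partition function on $\mathbb S^{n'-1}$ with $N'$ rows and the perturbation of D.2. There is no cascade field, and $s^2=n^{7/8}$ for every $n'$. Fix $\epsilon>0$, take $\epsilon n\le n'\le n$, and put
$$I=\omega\big(A_{n',N'+1}-A_{n',N'}\big)+\big(A_{n',N'}-A_{n'-1,N'}\big).$$

Restricting the system to a uniformly random equator gives the system in dimension $n'-1$. By Jensen's inequality, the second difference is nonnegative. Hence $I\ge-C$ always.

**Step 1: one increment.** Consider a sequence with $N'\le2\omega n'$ that satisfies the hypotheses of Lemma 3. Pass to a subsequence along which the overlap array converges, with path $p$. By Lemma 2(a), the first term of $I$ tends to $\omega\Phi(p)$.

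For the second term, let $\mathbf e$ be an independent uniform unit vector. Let $Z(t)$ be the average of the exponential weight over the slice $\mathbf e^\top x=t$. Then $\mathbb E\log Z(0)=A_{n'-1,N'}$.

Passing from the equator to the slice replaces each overlap $R$ by $t^2+(1-t^2)R$. This preserves variances and changes overlaps by at most $2t^2$. Gaussian interpolation therefore gives
$$\mathbb E\log Z(t)\ge A_{n'-1,N'}-(N'\lambda^2+Cs^2)t^2.\tag{16}$$

Average (16) against the law of $\mathbf e^\top x$ under $\mu_{n'}$, tilted by $e^{-n't^2/(2\eta)}$. The normalizing constant of the tilt tends to $(1+1/\eta)^{-1/2}$, and the tilted mean of $n't^2$ tends to $\eta/(1+\eta)$. Jensen's inequality gives
$$A_{n',N'}+\mathbb E\log\big\langle e^{-n'(\mathbf e^\top x)^2/(2\eta)}\big\rangle+\tfrac12\log(1+1/\eta)\ge A_{n'-1,N'}-2\omega\lambda^2\eta-o(1).$$

We may replace $\sqrt{n'}\mathbf e$ by a standard Gaussian $\mathbf g=\|\mathbf g\|\mathbf e$. Indeed, the function
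$$c\mapsto\log\big\langle e^{-cn'(\mathbf e^\top x)^2/(2\eta)}\big\rangle,\qquad c\ge0,$$
is convex and decreasing, and its slope at $0$ has mean $-1/(2\eta)$. The replacement thus costs at most $\mathbb E\big|\|\mathbf g\|^2/n'-1\big|/(2\eta)\to0$.

Lemma 2 now gives
$$\liminf I\ge\omega\Phi(p)+\mathcal C\big(p/(1+\eta)\big)-2\omega\lambda^2\eta\ge B_\eta.$$

**Step 2: averaging.** Take $y$ uniform on $[1,2]^{\mathbb N}$ and $N'\sim\mathrm{Poi}(\omega(n'-1))$. The function $A$ is convex in $y_j$, and integration by parts gives $|\partial_{y_j}A|\le Cs^2$. Hence $\Delta_j\ge0$ and $\mathbb E_y\Delta_j\le C\delta^2s^2$. It follows that $\mathbb P(\Delta_j>\sqrt n)\le Cs^2/n\to0$. Also $\mathbb P(N'>2\omega n')\to0$.

Fix $\epsilon'>0$. By Step 1, there is $j_0$ such that, for large $n$, we have $I\ge B_\eta-\epsilon'$ whenever $N'\le2\omega n'$ and $\Delta_j\le\sqrt n$ for $j\le j_0$. Otherwise a diagonal sequence would contradict that step. Together with $I\ge-C$, this gives $\mathbb EI\ge B_\eta-o(1)$, uniformly in $n'$.

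Let $\bar A_{n'}=\mathbb EA_{n',\mathrm{Poi}(\omega n')}(y)$. Row increments are bounded, and Poisson laws with means in $[\omega(n'-1),\omega n']$ are $o(1)$ apart in total variation. Differentiating in the Poisson mean therefore gives
$$\bar A_{n'}-\bar A_{n'-1}=\mathbb EI+o(1).$$
Sum over $n'$, use $\bar A_{\lceil\epsilon n\rceil}\ge-C\lceil\epsilon n\rceil$ and $\bar A_n=nF_n+o(n)$, and let $\epsilon\to0$. This proves (15).

### D.5 The limit $\lambda\to\infty$

Let $E_n$ be the normalized expected minimum in Proposition 1, and let $E$ be its claimed limit. The sum being minimized has a Lipschitz constant of mean $O(n)$. A cap of radius $1/\lambda$ has measure at least $(3\lambda)^{-n}$. Hence, with $C$ independent of $\lambda$,
$$E_n\le-F_n/\lambda\le E_n+C\log\lambda/\lambda.\tag{17}$$

Given a scheme $\Gamma$ and large $\lambda$, use the path with breakpoints $m_k=\gamma_k/\lambda$ and values $(1-\tau/\lambda)q_k$. Since $|t|\ge wt$ for $|w|\le1$,
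$$-\lambda^{-1}\log\mathbb E\,e^{-\lambda|x+\sqrt{\tau/\lambda}\,g|}\ge H_\tau(x).$$
For these paths, $\liminf_{\lambda\to\infty}(-\Phi/\lambda)\ge\mathbb EY_\Gamma(\xi)$ and $\mathcal C/\lambda\to\mathcal C_\Gamma$. By (12) and (17), $\liminf E_n\ge E$.

Conversely, take $\eta=\lambda^{-2}$ and any path $q$ allowed in (15). Form a scheme with one additional level by setting
$$\gamma_k=\lambda m_k\ \ (k\le K+1),\qquad q_{K+1}=1,\qquad\tau=(1-q_K)/\lambda.$$
We have $H_\tau(x)\ge|x|-\tau/2$ and $1-q_K\ge1/(1+\lambda^2)$. The definitions then give
$$\mathbb EY_\Gamma(\xi)\ge-\frac{\Phi(q)}\lambda-\frac1{2\lambda},\qquad\mathcal C_\Gamma\le\frac{\mathcal C(q)+\log(1+\lambda^2)}\lambda.$$
By (15) and (17), $\limsup E_n\le E+C\log\lambda/\lambda$. Let $\lambda\to\infty$. ∎
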